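# Vector Error-Correction Models with a Time-Varying Cointegration Matrix: Optimal Estimation and Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Peng and Yan (2023) derived the limit law and the uniform rate of a local linear estimator for a vector error-correction model with time-varying short-run coefficients and a constant cointegration matrix. This paper lets the cointegration matrix vary too, as an unknown Hölder function of order $\gamma>1/2$. The local linear estimator can then be inconsistent. We construct another estimator from local autocovariances of the differenced data. For short-run coefficients of smoothness $s\ge\gamma$, it attains the pointwise rate $T^{-s/(2s+1)}+T^{1-2\gamma}$ and the uniform rate $(\log T/T)^{s/(2s+1)}+T^{1-2\gamma}$. We prove that both rates are minimax optimal. When $\gamma>(3s+1)/(4s+2)$, the variation of the cointegration matrix does not affect the rate. Above the corresponding threshold for the bandwidth, the estimator has the same Gaussian limit as in the model with a constant cointegration matrix.

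**Keywords:** Cointegration, Granger Representation, Local Stationarity, Minimax Rate, Time-Varying Coefficients

## 1 Introduction

A vector error-correction model (VECM) separates the equilibrium relations among integrated series from the adjustment towards them (Johansen, 1995). Either part may drift over a long sample. An estimated change in the speed of adjustment is therefore convincing only if it cannot be an artefact of a changing equilibrium.

Most of the literature varies one part at a time. Park and Hahn (1999) and Phillips, Li and Gao (2017) study cointegrating regressions with smooth coefficients, in which adjustment is not modelled. Bierens and Martins (2010) expand the cointegrating vectors of a VECM in Chebyshev polynomials and keep the adjustment coefficients fixed. Gao, Peng and Yan (2023), henceforth GPY, do the reverse. Their Theorem 2.1 gives a central limit theorem, a uniform rate and a covariance estimator for nonparametric short-run coefficients. It assumes a constant cointegration matrix, three derivatives and independent errors. The journal version adds abrupt breaks. Liao and Wang (2026) let both the adjustment and the cointegration matrices move after a known date and use local reduced-rank regression. They keep the lag coefficients constant, and their limit theory takes the convergence of a rotated signal matrix as an assumption. We know of no earlier result that determines how much a moving cointegration matrix costs in the estimation of the other coefficients.

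We consider the model
$$
\Delta y_t=\alpha(\tau_t)\beta(\tau_t)^\top y_{t-1}+\sum_{j=1}^{p-1}\Gamma_j(\tau_t)\Delta y_{t-j}+u_t,\qquad u_t=\omega(\tau_t)\varepsilon_t,\tag{1.1}
$$
where $y_t\in\mathbb R^d$, $\tau_t=t/T$ and $1\le t\le T$. The cointegration matrix has rank $1\le r<d$ and is normalized by $\beta(\tau)^\top=[I_r,B(\tau)]$. We write $\Pi=\alpha\beta^\top$ and $\Omega=\omega\omega^\top$. The model of GPY is the case of constant $B$.

The difficulty is that $y_{t-1}$ has order $\sqrt T$, so any error in approximating $B(\cdot)$ is multiplied by $\sqrt T$. In the differences $\Delta y_t$, however, a $\gamma$-Hölder function $B$ leaves a term of order only $T^{1/2-\gamma}$. The bias that this term causes in second moments is its square, $T^{1-2\gamma}$. We therefore work with the autocovariances of $\Delta y_t$. The contributions are as follows.

1. We extend all three conclusions of GPY's Theorem 2.1 to (1.1), with Hölder coefficients and martingale difference errors. The limiting covariance is unchanged. Their own estimator can fail even when $B$ is a quadratic polynomial.
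2. We prove that the additional error $T^{1-2\gamma}$ is unavoidable, and obtain the exact pointwise and uniform minimax rates. For twice differentiable short-run coefficients, the rate $T^{-2/5}$ is attainable if and only if $\gamma\ge7/10$.
3. We give a rank estimator that remains consistent when $B$ varies.

Several ideas are borrowed. Differencing away a rough nuisance function, and bounding its cost by moment matching, follow Wang, Brown, Cai and Levine (2008); see Cui, Levine and Zhou (2021) for autocovariances. Binder, Hsiao and Pesaran (2005) estimate cointegrated panel autoregressions from the covariances of differences. Smoothing preliminary local estimates is as in Fan and Zhang (2000), and backward demeaning as in So and Shin (1999). The lower bound needs a further idea. The nuisance function is multiplied by an observed random trend, on which it may not depend, and we handle this with a multiscale prior.

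Section 2 contains the methods and results, and Section 3 concludes. Appendix A contains all proofs.

We write $|\cdot|$ for the Euclidean or spectral norm, $|\cdot|_F$ for the Frobenius norm, and $\|v\|_a=(E|v|^a)^{1/a}$. For a kernel $K$, let $\tilde c_2=\int u^2K(u)\,du$ and $\tilde v_0=\int K^2(u)\,du$. The class $\mathcal H(s,L)$ consists of functions on $[0,1]$ whose derivative of order $\lceil s\rceil-1$ is Hölder with exponent $s+1-\lceil s\rceil$ and constant $L$. It is applied to matrices entrywise.

## 2 The Methodology and Asymptotics

Section 2.1 approximates the data by stationary processes. Section 2.2 gives the estimator and the main theorem, Section 2.3 the lower bounds, and Section 2.4 the choice of rank.

### 2.1 Approximation of $\{\Delta y_t\}$

Let $\Gamma=[\Gamma_1,\dots,\Gamma_{p-1}]$, $\theta=[\alpha,\Gamma]$ and $\vartheta=(\theta,B,\Omega)$. The matrix $\theta$ has $q=r+d(p-1)$ columns. Put
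$$
C(z)=(1-z)I_d-\alpha\beta^\top z-\sum_{j=1}^{p-1}\Gamma_j(1-z)z^j .
$$
Let $\mathcal P$ be the set of $\vartheta$ for which $\Omega>0$ and $\det C(z)$ has a root of multiplicity $d-r$ at $z=1$ and no other root in $|z|\le1$. This is the usual I(1) condition.

**Assumption 1.**

1. $\vartheta(\tau)\in\Theta_0$ for all $\tau$, where $\Theta_0$ is a compact subset of the interior of a known compact set $\Theta\subset\mathcal P$.
2. $\theta,B,\omega\in\mathcal H(\gamma,L)$ for some $\gamma\in(1/2,1]$.
3. $\{\varepsilon_t,\mathcal F_t\}_{t\in\mathbb Z}$ is a martingale difference sequence with $E(\varepsilon_t\varepsilon_t^\top\mid\mathcal F_{t-1})=I_d$ and $E(|\varepsilon_t|^\delta\mid\mathcal F_{t-1})\le L'$ for some $\delta>4$. The initial values are $\mathcal F_0$-measurable and bounded by $L'$ in $L^\delta$.

Part 2 replaces three derivatives by a Hölder condition. Part 3 includes the independent errors of GPY. By truncation, initial values that are only $O_P(1)$ suffice for the theorems below.

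Let $P=[0,I_{d-r}]$, and define
$$
x_t=Py_t,\qquad e_t=\beta(\tau_{t+1})^\top y_t,\qquad w_t=(e_t^\top,\Delta y_t^\top,\dots,\Delta y_{t-p+2}^\top)^\top ,
$$
with all coefficients held constant beyond $\tau=1$. Then $\Delta y_t=\theta(\tau_t)w_{t-1}+u_t$. Let $A_0$ map $(e,v_1,\dots,v_{p-1})$ to $(e,0,v_1,\dots,v_{p-2})$, and put $H=[\beta,I_d,0]^\top$ and $A=A_0+H\theta$. For $p=1$, read $w_t=e_t$, $A_0=I_r$ and $H=\beta^\top$.

By Lemma A.1, $A$ is stable on $\mathcal P$. Freezing the coefficients thus gives the covariance stationary processes
$$
\tilde w_t=A\tilde w_{t-1}+H\tilde u_t,\qquad \Delta\tilde y_t=\theta\tilde w_{t-1}+\tilde u_t,\qquad \tilde u_t=\omega\varepsilon_t .\tag{2.1}
$$
We add the argument $\tau$ when they are frozen at $\tau$, and let $\Sigma_w(\vartheta)=E\tilde w_t\tilde w_t^\top$.

**Lemma 2.1.** *Under Assumption 1, there are constants $C$ and $\rho<1$ such that, for large $T$:*

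1. *$\|\max_{t\le T}|x_t|\|_\delta\le C\sqrt T$ and $\max_{t\le T}(\|w_t\|_\delta+\|\Delta y_t\|_\delta)\le C$.*
2. *For some nonrandom matrices with $|M_t|\le CT^{-\gamma}$,*
$$
\|\Delta y_t-\Delta\tilde y_t(\tau_t)-M_tx_{t-1}\|_\delta\le C(T^{-\gamma}+\rho^t).
$$

The term $M_tx_{t-1}$ is what is added to GPY's Granger representation when $B$ varies.

### 2.2 Model Estimation

Like GPY, we first treat $p$ and $r$ as known. Their estimator $\hat\Pi^{LL}(\tau)$ comes from kernel-weighted least squares of $\Delta y_t$ on $(y_{t-1},\Delta y_{t-1},\dots,\Delta y_{t-p+1})$ and the products of these regressors with $(\tau_t-\tau)/h$. The next example shows why it has to be replaced.

**Proposition 2.1.** *Let $d=2$, $r=p=1$, $\alpha=(-1,0)^\top$, $B(\tau)=-(\tau-1/2)^2$, $\omega=I_2$ and $y_0=0$, with independent standard Gaussian errors. Let $K$ satisfy Assumption 2.1 below. If $h\to0$ and $Th^4\to\infty$, then $\hat\Pi^{LL}_{11}(1/2)\to_P0$, although $\Pi_{11}\equiv-1$.*

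So at the usual bandwidth $T^{-1/5}$, a turning point of the cointegrating vector is mistaken for an absence of error correction.

Our estimator of $\Phi=[\Pi,\Gamma]$ uses a block length $n$ and a lag $m\ge2q$. Note that $\alpha$ consists of the first $r$ columns of $\Pi$. Define
$$
Z_t=(\Delta y_t^\top,\dots,\Delta y_{t-m}^\top)^\top,\qquad I_j=\{jn+1,\dots,(j+1)n\},\qquad S_j=\frac1n\sum_{t\in I_j}Z_tZ_t^\top
$$
for $1\le j\le N=\lfloor T/n\rfloor-2$. Let $\bar\tau_j$ be the mean of $\tau_t$ over $I_j$, and let $\Sigma(\vartheta)$ be the covariance matrix of $Z_t$ under (2.1). A superscript $0$ denotes the leading block, which involves lags $0,\dots,2q$ only.

If $a_t=\mathsf aZ_t$ and $b_t=\mathsf bZ_t$, write $\langle a,b\rangle_S=\mathsf aS\mathsf b^\top$. We use the linear forms
$$
g_t=\frac1m\sum_{i=1}^m(y_{t-1}-y_{t-1-i})=\sum_{l=1}^m\Big(1-\frac{l-1}m\Big)\Delta y_{t-l},\qquad
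f_t=(g_t^\top\beta,\Delta y_{t-1}^\top,\dots,\Delta y_{t-p+1}^\top)^\top .
$$
The vector $f_t$ is a proxy for $w_{t-1}$ that involves no levels. For $\eta=(\theta,B)$, set
$$
\psi(S;\eta)=\big(\langle\Delta y-\theta f,f\rangle_S,\ \langle\beta^\top g,Pg\rangle_S\big),\qquad
\mathcal J(\vartheta)=-\partial_\eta\psi(S;\eta)\big|_{S=\Sigma(\vartheta)} .
$$
The estimator has three steps.

*Step 1.* For a symmetric matrix $S$, let $\check\vartheta(S)=(\check\eta,\check\Omega)$ be a measurable minimizer of $|S^0-\Sigma^0(\vartheta)|_F$ over $\Theta$.

*Step 2.* Take the Newton step $\hat\eta=\check\eta+\mathcal J(\check\vartheta)^{-1}\psi(S-\Sigma(\check\vartheta);\check\eta)$, and let $F(S)=[\hat\alpha\hat\beta^\top,\hat\Gamma]$.

*Step 3.* Let $W_j(\tau)$ be the weights of local polynomial regression of degree $\nu$ on the points $\bar\tau_j$, with kernel $K$ and bandwidth $h$. Put
$$
\hat\Phi(\tau)=\sum_jW_j(\tau)F(S_j),\qquad \hat\Sigma_{\rm co}(\tau)=\sum_jW_j(\tau)\Sigma_{\rm co}(\check\vartheta(S_j)),
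$$
where
$$
\Sigma_{\rm co}(\vartheta)=\{\operatorname{diag}(\beta,I)\,\Sigma_w^{-1}\operatorname{diag}(\beta,I)^\top\}\otimes\Omega .
$$

**Assumption 2.**

1. $K$ is a symmetric density supported on $[-1,1]$, Lipschitz there and positive on $(-1,1)$.
2. $n=\lfloor T^\kappa\rfloor$ with $1/2<\kappa<2/3$. Moreover, $h\to0$, $Th/n\to\infty$ and $2q\le m=O(\log T)$.

The lag $m$ may be fixed if only rates are wanted. Letting it grow recovers the covariance matrix of GPY.

Let $\bar\Phi_j=n^{-1}\sum_{t\in I_j}\Phi(\tau_t)$, and let $\Phi_h(\tau)=\sum_jW_j(\tau)\bar\Phi_j$ be the smoothed target.

**Theorem 2.1.** *Let Assumptions 1 and 2 hold.*

1. *For each $\tau$, $\hat\Phi(\tau)-\Phi_h(\tau)=O_P\{(Th)^{-1/2}+m^2T^{1-2\gamma}\}$. If $\nu=1$, $m\to\infty$ and $m^2\sqrt{Th}\,T^{1-2\gamma}\to0$, then for $\tau\in(0,1)$*
$$
\sqrt{Th}\operatorname{vec}\{\hat\Phi(\tau)-\Phi_h(\tau)\}\to_DN\big(0,\tilde v_0\Sigma_{\rm co}(\vartheta(\tau))\big).
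$$
2. *If $Th\ge T^\varrho$ for some $\varrho>4/\delta$, then*
$$
\sup_{\tau\in[0,1]}|\hat\Phi(\tau)-\Phi_h(\tau)|=O_P\big\{\sqrt{\log T/(Th)}+m^2T^{1-2\gamma}\big\}.
$$
3. *Under the condition of part 2,*
$$
\sup_{\tau\in[0,1]}|\hat\Sigma_{\rm co}(\tau)-\Sigma_{\rm co}(\vartheta(\tau))|=O_P\big\{h^\gamma+\sqrt{\log T/(Th)}+T^{1-2\gamma}\big\}.
$$
4. *Let $\phi$ be an entry of $\Phi$. If $\phi\in\mathcal H(s,L)$ and $\nu\ge\lceil s\rceil-1$, then $\sup_\tau|\phi_h(\tau)-\phi(\tau)|=O(h^s+T^{-2/3})$. If $\phi\in C^3$, $\nu=1$ and $Th^7\to0$, then for $\tau\in(0,1)$*
$$
\phi_h(\tau)=\phi(\tau)+\tfrac12h^2\tilde c_2\phi''(\tau)+o\{(Th)^{-1/2}\}.
$$

*The $O_P$ bounds are uniform over models that satisfy Assumption 1 with the same constants.*

If all coefficients, including $B$, have three continuous derivatives, then $\gamma=1$ and the terms in $T^{1-2\gamma}$ are negligible. The theorem then gives the bias, limiting covariance and uniform rates of GPY's Theorem 2.1 without requiring $B$ to be constant. For $\alpha$ and $\Gamma$, the bias, covariance and rate survive even when $B$ is nowhere differentiable. At $h\asymp T^{-1/5}$ it is enough that $\gamma>7/10$.

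### 2.3 On Optimality

For $s\ge\gamma$, let $\mathcal C(s,\gamma)$ be the set of coefficient paths that satisfy Assumptions 1.1 and 1.2 and have $\theta\in\mathcal H(s,L)$. Define
$$
\rho_T=T^{-s/(2s+1)}+T^{1-2\gamma},\qquad \rho_T^*=(\log T/T)^{s/(2s+1)}+T^{1-2\gamma}.
$$
Let $\vartheta^\circ\in\mathcal P$ be the point $\alpha=[-I_r,0]^\top$, $B=0$, $\Gamma=0$, $\Omega=I_d$.

**Theorem 2.2.** *Let $1/2<\gamma\le1$, $s\ge\gamma$ and $\tau_0\in(0,1)$.*

1. *Let Assumption 1.3 hold. Take $m=2q$, $\nu=\lceil s\rceil-1$ and $1/2<\kappa<\min\{2/3,2s/(2s+1)\}$, and let $\hat\theta$ consist of the relevant columns of $\hat\Phi$. Then, uniformly over $\mathcal C(s,\gamma)$:*
   - *$|\hat\theta(\tau_0)-\theta(\tau_0)|=O_P(\rho_T)$ if $h=T^{-1/(2s+1)}$;*
   - *$\sup_\tau|\hat\theta(\tau)-\theta(\tau)|=O_P(\rho_T^*)$ if $h=(\log T/T)^{1/(2s+1)}$ and $\delta>4+2/s$.*
2. *Suppose that $\Theta_0$ contains a neighbourhood of $\vartheta^\circ$, the errors are independent standard Gaussian, and the initial values are zero. Then, for some $c>0$,*
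$$
\liminf_T\inf_{\hat\theta}\sup_{\mathcal C(s,\gamma)}\Pr\{|\hat\theta(\tau_0)-\theta(\tau_0)|\ge c\rho_T\}>0,
$$
$$
\liminf_T\inf_{\hat\theta}\sup_{\mathcal C(s,\gamma)}\Pr\{\sup_\tau|\hat\theta(\tau)-\theta(\tau)|\ge c\rho_T^*\}>0,
$$
*where the infima run over all estimators.*

Thus the classical pointwise rate is attainable exactly when $\gamma\ge(3s+1)/(4s+2)$. The bandwidth condition for asymptotic normality is sharp up to the factor $m^2$, which may diverge arbitrarily slowly.

If all coefficients have the same smoothness $s=\gamma$, the theorem holds for the whole matrix $[\Pi,\Gamma]$, and the threshold is $(1+\sqrt{17})/8\approx0.640$. Finally, the classes are nested, so letting $\gamma\downarrow1/2$ shows that no polynomial rate is attainable when $B$ is only $1/2$-Hölder.

### 2.4 On Lag Length and Cointegration Rank

No proof uses $\Gamma_{p-1}\ne0$, so any upper bound on the lag length can serve as $p$. For the rank, let $\hat r$ be the number of eigenvalues of $\langle g,g\rangle_{S_1}$ that are smaller than $\sqrt m$.

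**Proposition 2.2.** *Under Assumptions 1 and 2, if $m\to\infty$, then $\Pr(\hat r=r)\to1$.*

## 3 Conclusions

The short-run theory of the time-varying VECM does not need a constant cointegration matrix. Its variation adds $T^{1-2\gamma}$ to the minimax rate, and leaves the limit law unchanged when that term is negligible.

Our estimator needs a known compact parameter set and a normalization of $\beta$ that is valid throughout the sample. It also needs $Th\gg T^\kappa$, which excludes some very small bandwidths allowed by GPY but none of the optimal ones. We do not treat data-driven tuning or optimal estimation of $B(\cdot)$ itself, and we report no numerical evidence.

# Appendix A

Section A.1 fixes notation and Section A.2 states four lemmas. Section A.3 proves the main results, and Section A.4 proves the lemmas.

## A.1 Extra Notation and Mathematical Symbols

The constants $C,c>0$ and $\rho<1$ may change from line to line, and do not depend on $T$ or $m$. The symbol $\ell_T$ stands for a quantity bounded by a fixed power of $\log T$. Let $\iota$ consist of the first $r$ columns of $I_q$, so that $\theta\iota=\alpha$. Put
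$$
k=\lceil\log^2T\rceil,\qquad X_T=T^{-1/2}\max_{0\le t\le T}|x_t|,\qquad \mathcal E_T=\{X_T\le\log T\}.
$$
Lemma 2.1 gives $X_T=O_P(1)$ and $\Pr(\mathcal E_T)\to1$. An array is *negligible* if its $L^2$ norms are uniformly $O(T^{-1/2-c})$ for some $c>0$.

On compact subsets of $\mathcal P$, the powers $A^l$ and their derivatives of any fixed order are $O(\rho^l)$, by Cauchy's formula. The same holds for the moving average coefficients and the lag-$l$ covariances of (2.1). In particular, $\Sigma(\vartheta)$ and its derivatives are bounded in spectral norm, uniformly in $m$.

For linear processes $X_t=\sum_{a\ge0}\mathsf X_a\varepsilon_{t-a}$ and $Y_t=\sum_{a\ge0}\mathsf Y_a\varepsilon_{t-a}$, let $|X|_i$ be the $\ell^i$ norm of the sequence $(|\mathsf X_a|)$. Following Phillips and Solo (1992), define the martingale difference
$$
d_t(X,Y)=\sum_{a\ge0}\Big\{\mathsf X_a(\varepsilon_t\varepsilon_t^\top-I)\mathsf Y_a^\top+\sum_{l=1}^k\big(\mathsf X_a\varepsilon_t\varepsilon_{t-l}^\top\mathsf Y_{a+l}^\top+\mathsf X_{a+l}\varepsilon_{t-l}\varepsilon_t^\top\mathsf Y_a^\top\big)\Big\}.
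$$
It is bilinear in $(X,Y)$. If $X$ and $Y$ have fixed dimension, orthogonality across $l$ and Young's convolution inequality give
$$
E(|d_t(X,Y)|^2\mid\mathcal F_{t-k-1})^{1/2}\le C\min(|X|_1|Y|_2,\ |X|_2|Y|_1).\tag{A.1}
$$

Finally, put $v_j=(\bar\tau_j-\tau)/h$ and $U(v)=(1,v,\dots,v^\nu)^\top$. The weights are
$$
W_j(\tau)=\frac n{Th}K(v_j)U(v_j)^\top\Big\{\frac n{Th}\sum_iK(v_i)U(v_i)U(v_i)^\top\Big\}^{-1}U(0).
$$
The matrix in braces is a Riemann sum of mesh $n/(Th)\to0$ over a range that asymptotically contains $[0,1]$ or $[-1,0]$. It is therefore uniformly positive definite. The weights reproduce polynomials of degree $\nu$, vanish when $|v_j|>1$, and satisfy
$$
\max_j|W_j(\tau)|+\sum_j|W_{j+1}(\tau)-W_j(\tau)|\le Cn/(Th).\tag{A.2}
$$

## A.2 Preliminary Lemmas

**Lemma A.1.**

1. *$\mathcal P$ is the open set on which $\Omega>0$ and $A$ has spectral radius less than one. On $\mathcal P$, the transfer function from $\tilde u$ to $\Delta\tilde y$ is $\Psi(z)=(1-z)C(z)^{-1}$. Moreover, $\alpha$ has rank $r$, $\Psi(1)\alpha=0$, the range of $\Psi(1)$ is $\ker\beta^\top$, and $\Sigma(\vartheta)$ and $\Sigma_w(\vartheta)$ are positive definite.*
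2. *The map $\vartheta\mapsto\Sigma^0(\vartheta)$ is injective on $\mathcal P$, and so is its derivative at every point.*

**Lemma A.2.** *Let $m\ge2q$.*

1. *On $\Theta$, $\mathcal J$ is invertible, $\langle Pg,Pg\rangle_\Sigma\ge cmI$ and $|\langle\beta^\top g,\beta^\top g\rangle_\Sigma|\le C$.*
2. *There are linear maps $\mathcal L(\vartheta)$, with norm at most $Cm$ and Lipschitz constant at most $Cm^2$ in $\vartheta$, such that for all $\vartheta\in\Theta_0$ and all symmetric $S$,*
$$
|F(S)-\Phi(\vartheta)-\mathcal L(\vartheta)[S-\Sigma(\vartheta)]|\le Cm^2|S-\Sigma(\vartheta)|^2.\tag{A.3}
$$
3. *With $m=2q$, part 2 also holds with $\Sigma_{\rm co}(\check\vartheta(S))$ and $\Sigma_{\rm co}(\vartheta)$ in place of $F(S)$ and $\Phi(\vartheta)$.*

**Lemma A.3.** *Let Assumptions 1 and 2 hold, and put $\bar\Sigma_j=n^{-1}\sum_{t\in I_j}\Sigma(\vartheta(\tau_t))$.*

1. *There are martingale differences $D_t$ and a negligible array $R_j$ such that, on $\mathcal E_T$ and with $Q_j=n^{-1}\sum_{t\in I_j}D_t$,*
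$$
|S_j-\bar\Sigma_j-Q_j-R_j|\le CmT^{1-2\gamma}X_T^2 .
$$
*Moreover, $\|D_t\|_{\delta/2}\le\ell_T$ and $E(|D_t|^2\mid\mathcal F_{t-1})\le\ell_T(1+\sum_{l=1}^k|\varepsilon_{t-l}|^2)$.*
2. *For $t\in I_j$, let $\xi_t=\mathcal L(\vartheta(\bar\tau_j))[D_t]$. Then $E(|\xi_t|^2\mid\mathcal F_{t-k-1})\le C$, and this also holds for the linear map of Lemma A.2.3. Furthermore,*
$$
\max_t\|\xi_t-\xi_t^\circ(\tau_t)\|_2\le Cm^{-1/2}+o(1),
$$
*where $\xi_t^\circ(\tau)=\tilde u_t\tilde w_{t-1}^\top\Sigma_w^{-1}\operatorname{diag}(\beta,I)^\top$ with all quantities frozen at $\tau$.*

**Lemma A.4.** *Let $Y_1,\dots,Y_M\ge0$ be adapted to $(\mathcal G_i)$, with $E(Y_i\mid\mathcal G_{i-l})\le a$ and $\|Y_i\|_e\le b$ for some $1<e\le2$. Then, simultaneously over all intervals $I$,*
$$
\sum_{i\in I}Y_i\le a|I|+O_P(lbM^{1/e}).
$$

## A.3 Proofs of the Main Results

### Proof of Lemma 2.1

A subscript $t$ on a coefficient means evaluation at $\tau_t$. Put $\nabla_t=B_{t+1}-B_t$, so that $|\nabla_t|\le CT^{-\gamma}$. Since $e_t=e_{t-1}+\beta_t^\top\Delta y_t+\nabla_tx_t$,
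$$
w_t=A_tw_{t-1}+H_tu_t+\iota\nabla_tx_t .\tag{A.4}
$$
Choose $l$ with $\sup_\Theta|A^l|\le1/4$. For large $T$, every product of $l$ consecutive matrices $A_t$ has norm at most $1/2$. Hence $A(t,s)=A_t\cdots A_{s+1}$ satisfies $|A(t,s)|\le C\rho^{t-s}$, and
$$
|w_t|\le a_t+CT^{1/2-\gamma}X_T,\qquad a_t=C\rho^t|w_0|+C\sum_{s=1}^t\rho^{t-s}|\varepsilon_s|,\qquad\|a_t\|_\delta\le C.\tag{A.5}
$$

(1). Let $\Lambda=P\theta(I-A)^{-1}$, $G=\Lambda\iota$ and $\zeta_t=x_t+\Lambda_{t+1}w_t$. By (A.4),
$$
\zeta_t-\zeta_{t-1}=(P+\Lambda_tH_t)u_t+G_t\nabla_tx_t+(\Lambda_{t+1}-\Lambda_t)w_t .
$$
Also $|x_t-\zeta_{t-1}|\le C(|w_{t-1}|+|u_t|)$. Therefore
$$
\zeta_t=(I+G_t\nabla_t)\zeta_{t-1}+(P+\Lambda_tH_t)u_t+o_t,\qquad|o_t|\le CT^{-\gamma}(|w_t|+|w_{t-1}|+|u_t|).\tag{A.6}
$$

We claim that $V(t,s)=(I+G_t\nabla_t)\cdots(I+G_{s+1}\nabla_{s+1})$ and its inverse are bounded. The argument is the discrete form of Young's (1936) estimate; see Davie (2008). Put
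$$
R(t,s)=V(t,s)-I-G_{s+1}(B_{t+1}-B_{s+1}),\qquad\lambda=(t-s)/T .
$$
We show by induction on $t-s$ that $|R(t,s)|\le M\lambda^{2\gamma}$ whenever $M\lambda^\gamma\le1$, where $M$ is a large constant.

For $t-s=1$ we have $R=0$. Otherwise, split at a point $v$ so that each piece has at most two thirds of the length. Then
$$
R(t,s)=R(t,v)+R(v,s)+(G_{v+1}-G_{s+1})(B_{t+1}-B_{v+1})+\{V(t,v)-I\}\{V(v,s)-I\}.
$$
By the induction hypothesis, each of the last two factors is at most $C\lambda^\gamma$, with $C$ independent of $M$. Thus $|R(t,s)|\le\{(2/3)^{2\gamma-1}M+C\}\lambda^{2\gamma}$. Since $\gamma>1/2$, this closes the induction for large $M$. It follows that $|V(t,s)-I|\le1/2$ when $t-s\le cT$. Multiplying a bounded number of such factors proves the claim.

Solving (A.6) gives
$$
\zeta_t=V(t,0)\Big[\zeta_0+\sum_{s=1}^tV(s,0)^{-1}\{(P+\Lambda_sH_s)u_s+o_s\}\Big].
$$
The maximum of the martingale part has $L^\delta$ norm $O(\sqrt T)$, by the Burkholder and Doob inequalities. Moreover, $\|T^{-\gamma}\sum_t(a_t+|u_t|)\|_\delta=O(T^{1-\gamma})$ and $\|\max_ta_t\|_\delta=O(T^{1/\delta})$. Together with (A.5), this yields
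$$
X_T\le Y_T+C(T^{1-2\gamma}+T^{-\gamma})X_T,\qquad\|Y_T\|_\delta\le C .
$$
For large $T$ we obtain $\|X_T\|_\delta\le C$, and (A.5) then gives the remaining bounds.

(2). Iterating (A.4),
$$
w_t=A(t,0)w_0+\sum_{s=1}^tA(t,s)H_su_s+\sum_{s=1}^tA(t,s)\iota\nabla_sx_s .
$$
By telescoping, $|A(t,s)H_s\omega_s-A_t^{t-s}H_t\omega_t|\le C(1+t-s)^2\rho^{t-s}T^{-\gamma}$. So the first two terms equal $\tilde w_t(\tau_t)$ up to $O(T^{-\gamma}+\rho^t)$ in $L^\delta$. In the third term, replacing $x_s$ by $x_t$ costs $O(T^{-\gamma})$, because $\|x_t-x_s\|_\delta\le C(t-s)$.

Now substitute into $\Delta y_t=\theta_tw_{t-1}+u_t$, and use $\|\tilde w_{t-1}(\tau_{t-1})-\tilde w_{t-1}(\tau_t)\|_\delta\le CT^{-\gamma}$. The result holds with $M_t=\theta_t\sum_{s<t}A(t-1,s)\iota\nabla_s$. ∎

### Proof of Proposition 2.1

Here $x_t$ is a random walk and $y_{1t}=h^2v_t^2x_{t-1}+\varepsilon_{1t}$, where $v_t=(\tau_t-1/2)/h$. Let $\bar x=x_{\lfloor T/2\rfloor}/\sqrt T$, which converges in law to $N(0,1/2)$. Since $h\to0$ and $h^2\sqrt T\to\infty$, the differences
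$$
\frac{x_{t-1}}{\sqrt T}-\bar x,\qquad\frac{y_{1t}}{h^2\sqrt T}-v_t^2\bar x,\qquad\frac{y_{1,t-1}}{h^2\sqrt T}-v_t^2\bar x
$$
tend to zero in $L^2$, uniformly over $|v_t|\le1$.

After this scaling, the regressors $x_{t-1}$, $v_tx_{t-1}$, $y_{1,t-1}$, $v_ty_{1,t-1}$ are asymptotically $\bar x(1,v_t,v_t^2,v_t^3)$, and $y_{1t}$ is asymptotically $\bar xv_t^2$. The Gram matrix of $(1,v,v^2,v^3)$ under $K$ is nonsingular. Hence the coefficient of $y_{1,t-1}$ in the regression of $y_{1t}$ tends to one in probability. That coefficient is $1+\hat\Pi^{LL}_{11}(1/2)$. ∎

### Proof of Theorem 2.1

Apply (A.3) at $\vartheta(\bar\tau_j)$ to $S=S_j$, and also to $S=\Sigma(\vartheta(\tau_t))$ for each $t\in I_j$. In the latter case $F(S)=\Phi(\tau_t)$. Averaging over $t$ and subtracting gives
$$
F(S_j)-\bar\Phi_j=\mathcal L(\vartheta(\bar\tau_j))[S_j-\bar\Sigma_j]+O\{m^2|S_j-\bar\Sigma_j|^2+m^2(n/T)^{2\gamma}\}.
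$$
By Lemma A.3, on $\mathcal E_T$ and for large $T$,
$$
\Big|F(S_j)-\bar\Phi_j-\frac1n\sum_{t\in I_j}\xi_t\Big|\le\ell_T\{|R_j|+|R_j|^2+|Q_j|^2+(n/T)^{2\gamma}\}+Cm^2T^{1-2\gamma}X_T^2 .
$$

Since $\kappa<2/3$, the quantity $\ell_T(n/T)^{2\gamma}$ is $o(T^{-1/2})$ if $\gamma\ge3/4$, and $o(T^{1-2\gamma})$ if $\gamma<3/4$. By (A.2) and the Cauchy–Schwarz inequality,
$$
\sup_\tau\sum_j|W_j(\tau)|(|R_j|+|R_j|^2)\le C\Big(\frac n{Th}\sum_j|R_j|^2\Big)^{1/2}+\frac{Cn}{Th}\sum_j|R_j|^2=O_P\{T^{-c}(Th)^{-1/2}\}.
$$
Therefore, uniformly in $\tau$,
$$
\hat\Phi(\tau)-\Phi_h(\tau)=\frac1n\sum_jW_j(\tau)\sum_{t\in I_j}\xi_t+O\Big(\ell_T\sum_j|W_j(\tau)||Q_j|^2\Big)+O_P(m^2T^{1-2\gamma})+o_P\{(Th)^{-1/2}\}.\tag{A.7}
$$

(1). The first term of (A.7) is a martingale with second moment $O\{(Th)^{-1}\}$. The second has mean at most $\ell_T/n=o(T^{-1/2})$. This proves the pointwise rate.

Let $\nu=1$ and $\tau\in(0,1)$. Then $W_j(\tau)=\{n/(Th)\}\{K(v_j)+o(1)\}$ uniformly over $|v_j|\le1$. Within this window, $\xi_t-\xi_t^\circ(\tau)$ is a martingale difference whose $L^2$ norm tends to zero when $m\to\infty$. Hence
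$$
\sqrt{Th}\{\hat\Phi(\tau)-\Phi_h(\tau)\}=(Th)^{-1/2}\sum_jK(v_j)\sum_{t\in I_j}\xi_t^\circ(\tau)+o_P(1).
$$
The matrix $\tilde w_t\tilde w_t^\top-\Sigma_w$ is a sum of shifted martingale differences with geometrically decreasing $L^2$ norms, as in the proof of Lemma A.3. Thus
$$
(Th)^{-1}\sum_jK^2(v_j)\sum_{t\in I_j}\tilde w_{t-1}\tilde w_{t-1}^\top\to_P\tilde v_0\Sigma_w .
$$
The conditional variance of the vectorized sum therefore converges to $\tilde v_0\Sigma_{\rm co}(\vartheta(\tau))$. The fourth moments of $\xi_t^\circ$ are bounded, so Lyapunov's condition holds. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) completes the proof.

(2). Since $Th\ge T^\kappa$ for large $T$ and $\kappa>1/2$, we may assume $\delta\le8$.

We first treat the second term of (A.7). Burkholder's inequality gives $\|Q_j\|_{\delta/2}^2\le\ell_T/n$. Since $k\le n$, we also have $E(|Q_j|^2\mid\mathcal F_{(j-1)n})\le\ell_T/n$. Lemma A.4 with $l=2$ and $e=\delta/4$ gives
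$$
\ell_T\sup_\tau\sum_j|W_j(\tau)||Q_j|^2=O_P\Big(\frac{\ell_T}n+\frac{\ell_TN^{4/\delta}}{Th}\Big)=o_P\{(Th)^{-1/2}\},
$$
because $N\le T^{1-\kappa}$ and $Th\ge T^{4/\delta}$.

By (A.2) and summation by parts, the first term of (A.7) is at most $C(Th)^{-1}\max_I|\sum_{t\in I}\xi_t|$. The maximum is over intervals of length at most $3Th$.

Apply Lemma A.4 to $Y_t=E(|\xi_t|^2\mid\mathcal F_{t-1})$, with $l=k+1$, $e=2$, $a=C$ and $b=\ell_T$. Since $\ell_T\sqrt T=o(Th)$, with probability tending to one all these intervals have conditional variance at most $CTh$.

Now truncate $\xi_t$ at $a_T=(Th/\log T)^{1/2}$ and recentre conditionally. The total discarded has expectation at most
$$
2\sum_tE|\xi_t|1\{|\xi_t|>a_T\}\le T\ell_Ta_T^{1-\delta/2}=o(a_T),
$$
since $\varrho>4/\delta$.

Freedman's (1975) inequality states that a martingale with increments bounded by $a$ exceeds $x$, while its conditional variance is at most $v$, with probability at most $\exp\{-x^2/(2v+2ax)\}$. Apply it entrywise with $a=2a_T$, $v=CTh$ and $x=M\sqrt{Th\log T}$. For large $M$, the bound is $O(T^{-3})$. A union bound over at most $T^2$ intervals proves part 2.

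(3). The proof of part 2 used only (A.3), Lemma A.3.1 and the conditional moment bound in Lemma A.3.2. It therefore applies to $\Sigma_{\rm co}(\check\vartheta(S_j))$, with $m=2q$. The smoothing bias is $O(h^\gamma)$, because $\Sigma_{\rm co}(\vartheta(\cdot))$ is $\gamma$-Hölder.

(4). A block average differs from the value at $\bar\tau_j$ by $O\{(n/T)^{\min(s,2)}\}=O(h^s+T^{-2/3})$. Taylor's formula and polynomial reproduction give the first claim.

For the second, $\sum_jW_j(\tau)v_j^2=\tilde c_2+O\{n/(Th)\}$. The remainder is thus $O\{h^3+hn/T+(n/T)^2\}$, which is $o\{(Th)^{-1/2}\}$ when $Th^7\to0$ and $\kappa<2/3$. ∎

### Proof of Theorem 2.2

Part 1 follows from Theorem 2.1, since $\delta>4+2/s$ is equivalent to $2s/(2s+1)>4/\delta$.

The notation in the proof of part 2 is local. Start from $\vartheta^\circ$ and vary only $\alpha_{11}=\phi-1$ and $B_{11}$. Write $y_t$ and $x_t$ for coordinates $1$ and $r+1$, and put $\phi_t=\phi(\tau_t)$ and $B_t=B_{11}(\tau_t)$. Then $x_t$ is a Gaussian random walk independent of $\{\varepsilon_{1t}\}$, the other coordinates carry no information, and
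$$
y_t=\phi_ty_{t-1}+(\phi_t-1)B_tx_{t-1}+\varepsilon_{1t}.\tag{A.8}
$$
Fix a smooth function $\phi_*:\mathbb R\to[0,1]$, supported in $[-1/4,1/4]$, with $\phi_*(0)=1$. It suffices to prove the lower bound separately for each of the two terms in $\rho_T$ and $\rho_T^*$.

*Step 1: the classical terms.* Take $B=0$ and $|\phi|\le1/2$. The Kullback–Leibler divergence from the law with $\phi=0$ is $\frac12\sum_t\phi_t^2Ey_{t-1}^2\le\sum_t\phi_t^2$. For small $\epsilon$, a bump $\epsilon h^s\phi_*((\cdot-\tau)/h)$ belongs to the class and has divergence at most $C\epsilon^2Th^{2s+1}$.

One bump at $\tau_0$ with $h=T^{-1/(2s+1)}$ gives the pointwise bound, by the two-point method. For the uniform bound, take of order $1/h$ disjoint bumps with $h=(\log T/T)^{1/(2s+1)}$. Their divergences are a small multiple of the logarithm of their number, so the bound follows from Fano's method (Tsybakov, 2009, Theorem 2.5).

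*Step 2: two priors.* It remains to obtain the pointwise lower bound $a=T^{1-2\gamma}$, and we may assume $\gamma<3/4$. Fix an integer $l_0$ with $Ta^{l_0+1}\to0$. Choose an integer $J$ such that $h_*=2^J/T$ lies in $[a^{1/s},2a^{1/s})$. Since $s\ge\gamma$, we have $J\asymp\log T$. Let $I$ be a set of $2^J$ consecutive dates centred at $T\tau_0$.

For $i=0,1$, put
$$
\phi^{(i)}(\tau)=i\,\epsilon a\,\phi_*((\tau-\tau_0)/h_*).
$$
For small $\epsilon$, both functions satisfy the smoothness constraints.

Consider the Haar basis on $I$, normalized to take the values $\pm1$ on its supports. Level $0$ is the constant function. Level $j\in\{1,\dots,J\}$ consists of $2^{j-1}$ functions with disjoint supports of length $2^{J-j+1}$.

Let $G_0,\dots,G_{l_0}$ be independent random functions on $I$. Their level-$j$ coefficients are independent, each distributed as $a_j$ times a variable with density $\cos^2(\pi u/2)$ on $[-1,1]$. Here
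$$
a_j=c(2^{-j/4}+1/J),
$$
with $c$ so small that $\sum_ja_j\le1$. Hence $|G_l|\le1$.

Let $M(G)$ be the symmetric band matrix on $I$ with entries
$$
M_{t,t+l}=G_l(t)+(2l_0+2)1\{l=0\},\qquad0\le l\le l_0 .
$$
It is diagonally dominant, so $M(G)=DD^\top$, where the Cholesky factor $D$ is banded and has bounded entries.

Let $\zeta_t$, $t\in I$, be independent bounded variables whose first $2l_0+1$ moments are those of $N(0,1)$. Gauss–Hermite quadrature provides such a law. Put $z=\lambda T^{-\gamma}D\zeta$, extended by zero outside $I$. Under hypothesis $i$, set
$$
B_t=(z_t-\phi_t^{(i)}z_{t-1})/(\phi_t^{(i)}-1),
$$
and interpolate linearly. Since $|B_t|\le C\lambda T^{-\gamma}$, this function belongs to $\mathcal H(\gamma,L)$ for a small fixed $\lambda$. Both priors are therefore supported on $\mathcal C(s,\gamma)$ for large $T$, and both are independent of the errors.

*Step 3: reduction to Gaussian mixtures.* We make three replacements. Each changes the joint law of $(x,y)$ by $o(1)$ in total variation.

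First, let $v_t=\phi_t^{(i)}v_{t-1}+\varepsilon_{1t}$ with $v_0=0$, and replace $y_t$ by $y_t^*=v_t+z_tx_{t-1}$. Given $(x,z)$, both $y$ and $y^*$ become Gaussian with identity covariance after the transformation $y_t\mapsto y_t-\phi_t^{(i)}y_{t-1}$. By (A.8), their means then differ by $\phi_t^{(i)}z_{t-1}\Delta x_{t-1}$. The expected squared norm of this difference is $O(T^{1-2\gamma})\to0$.

The covariance matrix of $v$ is $I+i\Delta$, where, for $\phi=\phi^{(1)}$,
$$
\Delta_{t,t+l}=\sigma_t^2\phi_{t+1}\cdots\phi_{t+l}-1\{l=0\},\qquad\sigma_t^2=1+\phi_t^2+\phi_t^2\phi_{t-1}^2+\cdots .
$$
For large $T$, the matrix $\Delta$ vanishes outside $I\times I$, and $|\Delta|=O(a)$. For $l\le l_0$,
$$
|\Delta_{t,t+l}|\le C\epsilon a,\qquad|\Delta_{t,t+l}-\Delta_{t',t'+l}|\le C\epsilon a|t-t'|/2^J .\tag{A.9}
$$

Second, replace the $\zeta_t$, one at a time, by standard Gaussian variables. Given $x$, $G$ and the other $\zeta$'s, the variable $\zeta_t$ shifts the Gaussian vector $v$ along a vector $b_t$ with $|b_t|\le CT^{-\gamma}\max_{t'}|x_{t'}|$. The $j$th derivative of the density of $v$ along $b_t$ has $L^1$ norm at most $C_j|b_t|^j$, whatever the dimension. By Taylor's formula and the matching moments, all the replacements together cost at most
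$$
C\sum_tE|b_t|^{2l_0+2}\le CTa^{l_0+1}\to0 .
$$
Given $(x,G)$, the law is now $N(0,I+i\Delta+\lambda^2T^{-2\gamma}XM(G)X)$, where $X=\operatorname{diag}(x_{t-1})$ and $M(G)$ is extended by zero.

Third, delete the entries of $\Delta$ at distance more than $l_0$ from the diagonal, and call the result $\Delta'$. For centred Gaussian laws with covariances bounded below by $I/2$, the total variation distance is at most a constant times the Frobenius distance. The cost is thus $O(\sqrt T\,a^{l_0+1})\to0$.

*Step 4: the prior absorbs $\Delta'$.* Since $h_*\to0$ and $\tau_0>0$, there is $c_0>0$ such that the event
$$
\mathcal A=\{\min_{t\in I}|x_{t-1}|\ge c_0\sqrt T\}
$$
has probability at least $3/4$ for large $T$. Let $\chi$ be a bounded Lipschitz function with $\chi(u)=1/u$ for $|u|\ge c_0$. For $t\in I$ and $l\le l_0$, define
$$
f_l(t)=\frac{\Delta_{t,t+l}}{\lambda^2a}\,\chi\Big(\frac{x_{t-1}}{\sqrt T}\Big)\chi\Big(\frac{x_{t+l-1}}{\sqrt T}\Big).
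$$
On $\mathcal A$,
$$
\Delta'+\lambda^2T^{-2\gamma}XM(G)X=\lambda^2T^{-2\gamma}XM(G+f)X .
$$
So, given $x\in\mathcal A$, the two mixtures are the images of the laws of $G$ and $G+f$ under the same Markov kernel. It suffices to compare these two laws.

The square root of the density $\cos^2(\pi u/2)1\{|u|\le1\}$ has a square integrable derivative. Hence shifting a level-$j$ coefficient by $u$ changes its law by at most $Cu^2/a_j^2$ in squared Hellinger distance. Squared Hellinger distance is subadditive over independent coordinates.

By (A.9), $|f_l|\le C\epsilon$ and
$$
\|f_l(t)-f_l(t')\|_2\le C\epsilon\{|t-t'|/2^J+(|t-t'|/T)^{1/2}\}.
$$
A level-$j$ Haar coefficient of $f_l$ therefore has second moment at most $C\epsilon^2(4^{-j}+h_*2^{-j})$. The expected squared Hellinger distance is at most
$$
C\epsilon^2\sum_{j=0}^J\frac{2^{-j}+h_*}{a_j^2}\le C\epsilon^2(1+h_*J^3)\le C\epsilon^2,
$$
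where $C$ does not depend on $\epsilon$.

The total variation distance between the two original mixtures is thus at most $1/4+C\epsilon+o(1)$. For small $\epsilon$ and large $T$, this is at most $1/2$. The values of $\alpha_{11}(\tau_0)$ under the two priors differ by $\epsilon a$. Hence, under one of them, any estimator errs by at least $\epsilon a/2$ with probability at least $1/4$. ∎

### Proof of Proposition 2.2

By Lemma A.3, $|S_1-\Sigma(\vartheta(\bar\tau_1))|=O_P(T^{-c})$. The coefficient matrix of $g$ has norm at most $\sqrt m$. So $\langle g,g\rangle_{S_1}$ is within $o_P(1)$ of $\langle g,g\rangle_{\Sigma(\vartheta(\bar\tau_1))}$. By Lemma A.2.1 and the Courant–Fischer theorem, the latter matrix has $r$ eigenvalues at most $C$ and $d-r$ eigenvalues at least $cm$. ∎

## A.4 Proofs of the Preliminary Lemmas

### Proof of Lemma A.1

(1). Direct calculation gives $C(z)=(1-z)\{I-z\theta(I-A_0z)^{-1}H\}$ and $\det(I-A_0z)=(1-z)^r$. The Sylvester and Woodbury identities then give
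$$
\det C(z)=(1-z)^{d-r}\det(I-Az),\qquad(1-z)C(z)^{-1}=I+z\theta(I-Az)^{-1}H .
$$
This proves the statements about $\mathcal P$ and the transfer function.

The nullity of a matrix function at a point is at most the order of the zero of its determinant. Hence $\operatorname{rank}C(1)\ge r$ and $\operatorname{rank}\Psi(1)\ge d-r$. Since $C(1)=-\alpha\beta^\top$, the matrix $\alpha$ has rank $r$. Setting $z=1$ in $C\Psi=\Psi C=(1-z)I$ gives $\beta^\top\Psi(1)=0$ and $\Psi(1)\alpha=0$. The range of $\Psi(1)$ is therefore $\ker\beta^\top$.

The matrix $\Sigma(\vartheta)$ is positive definite because $\Delta\tilde y_t$ is $\tilde u_t$ plus a function of the past. Suppose that $a^\top\tilde w_t=0$ almost surely. Then $a^\top(\tilde w_t-\tilde w_{t-1})=0$ is a linear relation among $\Delta\tilde y_t,\dots,\Delta\tilde y_{t-p+1}$. Its coefficients must vanish, and reading them from the last lag backwards gives $a=0$.

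(2). For $l\ge1$, the lag-$l$ autocovariance of $\Delta\tilde y$ is $\theta A^{l-1}E(\tilde w_t\Delta\tilde y_t^\top)$. The difference of two such sequences has the form $\mathsf a\mathsf M^{l-1}\mathsf b$, with $\mathsf M$ of order $2q$. So does a directional derivative. By the Cayley–Hamilton theorem, such a sequence vanishes for all $l\ge1$ if it vanishes for $1\le l\le2q$.

It therefore suffices to prove both assertions for the spectral density. Equivalently, we prove them for the function $C(z)^*\Omega^{-1}C(z)$ on $|z|=1$.

Suppose that two parameters give the same function. Then the rational matrix
$$
U(z)=\Omega_1^{-1/2}C_1(z)C_2(z)^{-1}\Omega_2^{1/2}
$$
is unitary on the circle. Thus neither $U$ nor $U^{-1}$ has a pole at $1$, or elsewhere in $|z|\le1$. The identity $U(z)^\top=U(1/z)^{-1}$ excludes all other poles, including one at infinity. So $U$ is constant.

Since $C_1(0)=C_2(0)=I$, we get $C_1=C_2$ and then $\Omega_1=\Omega_2$. The normalization recovers $\alpha$ and $B$ from $\Pi$.

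Next, let dots denote derivatives in a direction along which $C^*\Omega^{-1}C$ has zero derivative. Then
$$
X(z)=\dot C(z)C(z)^{-1}\Omega=\dot C(z)\Psi(z)\Omega/(1-z)
$$
satisfies $X(z)+X(1/z)^\top=\dot\Omega$ and $X(0)=0$. By the same reflection, its only possible pole is a simple one at $1$. Hence $X(z)=Mz/(1-z)$, where
$$
M=\dot C(1)\Psi(1)\Omega=-\alpha\dot\beta^\top\Psi(1)\Omega .
$$
The sum $X(z)+X(1/z)^\top=(Mz-M^\top)/(1-z)$ is constant, so $M$ is symmetric. But $\Psi(1)\alpha=0$ gives $M\Omega^{-1}M=0$, and therefore $M=0$. Thus $\dot C=0$ and $\dot\Omega=0$, which forces $\dot\vartheta=0$. ∎

### Proof of Lemma A.2

(1). Under (2.1), let $\tilde e_t$ be the first block of $\tilde w_t$, and put $\bar e_t=m^{-1}\sum_{i=1}^m\tilde e_{t-1-i}$. Since $\tilde e_t-\tilde e_{t-1}=\beta^\top\Delta\tilde y_t$,
$$
\beta^\top g_t=\tilde e_{t-1}-\bar e_t,\qquad f_t=\tilde w_{t-1}-\iota\bar e_t,\qquad\Delta\tilde y_t-\theta f_t=\tilde u_t+\alpha\bar e_t .\tag{A.10}
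$$
The covariances of (2.1) and their derivatives decay geometrically, and the weights in $g_t$ lie in $[0,1]$. This has three consequences, each uniform on a compact neighbourhood of $\Theta$.

- We have $\Sigma_f:=\langle f,f\rangle_\Sigma=\Sigma_w+O(1/m)$. The matrices $\langle\beta^\top g,\beta^\top g\rangle_\Sigma$, $\langle Pg,f\rangle_\Sigma$ and $\langle\Delta y-\theta f,Pg\rangle_\Sigma$ are $O(1)$.
- Let $b(\vartheta)=(b_1,b_2)=\psi(\Sigma(\vartheta);\eta)$. Then $b_1=\alpha\operatorname{Cov}(\bar e_t,\tilde w_{t-1}-\iota\bar e_t)=O(1/m)$ and $b_2=O(1)$. The same bounds hold for their first two derivatives in $\vartheta$.
- The weights in $g_t$ have total variation $2$, and their squares sum to $m/3+O(1)$. Hence
$$
V:=\langle Pg,Pg\rangle_\Sigma=(m/3)P\Psi(1)\Omega\Psi(1)^\top P^\top+O(1).
$$

The leading matrix in $V$ is positive definite, because $P$ maps $\ker\beta^\top$ onto $\mathbb R^{d-r}$. For each fixed $m\ge2q\ge p$, the forms $f$ and $Pg$ have full row rank, so $\Sigma_f>0$ and $V>0$. It follows that $\Sigma_f\ge cI$ and $V\ge cmI$ for all $m\ge2q$.

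Differentiating $\psi$ gives
$$
\mathcal J[\dot\theta,\dot B]=\big(\dot\theta\Sigma_f+\alpha\dot B\langle Pg,f\rangle_\Sigma-\langle\Delta y-\theta f,Pg\rangle_\Sigma\dot B^\top\iota^\top,\ -\dot BV\big).
$$
This system is triangular. The solution of $\mathcal J[\dot\theta,\dot B]=(r_1,r_2)$ satisfies
$$
|\dot B|\le C|r_2|/m,\qquad|\dot\theta-r_1\Sigma_w^{-1}|\le C(|r_1|+|r_2|)/m .\tag{A.11}
$$

(2). Put $E=S-\Sigma(\vartheta)$ and $v=\check\vartheta-\vartheta$. By Lemma A.1.2 and compactness, $|\Sigma^0(\vartheta')-\Sigma^0(\vartheta)|\ge c|\vartheta'-\vartheta|$ on $\Theta$. Hence $|v|\le C|E|$.

If $|E|$ is small, then $\check\vartheta$ is interior to $\Theta$, and its first-order condition gives
$$
v=\mathcal Q(\vartheta)[E^0]+O(|E|^2),\tag{A.12}
$$
where $\mathcal Q$ is the Moore–Penrose inverse of $\partial\Sigma^0$. If $|E|$ is not small, (A.12) follows from $|v|\le C|E|$.

The linear forms in $\psi$, and their derivatives in $\eta$, have coefficient matrices of norm $O(\sqrt m)$. So $\psi(\cdot\,;\eta)$ and $\mathcal J$ have norms and Lipschitz constants $O(m)$, while $\mathcal J^{-1}$ is bounded by (A.11). The map $\mathcal J^{-1}\psi(\cdot\,;\eta)$ thus has norm $O(m)$ and Lipschitz constant $O(m^2)$.

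Let $v_\eta$ be the $\eta$-part of $v$. We have
$$
S-\Sigma(\check\vartheta)=E-\partial\Sigma[v]+O(|v|^2),\qquad\psi(\partial\Sigma[v];\eta)=\partial b[v]+\mathcal Jv_\eta ,
$$
the second identity being the chain rule. Substituting these and (A.12) into the Newton step gives
$$
\hat\eta-\eta=\mathcal J^{-1}\{\psi(E;\eta)-\partial b[\mathcal Q[E^0]]\}+O(m^2|E|^2).\tag{A.13}
$$
Directly from its definition, $|\hat\eta-\eta|\le Cm|E|$. Since $\Phi$ is a quadratic polynomial in $\eta$, (A.3) holds with $\mathcal L[E]$ equal to $\partial_\eta\Phi$ applied to the linear term of (A.13). The bounds on $\mathcal L$ follow from those just given.

(3). This follows from (A.12), because $\Sigma_{\rm co}$ is smooth on $\mathcal P$. ∎

### Proof of Lemma A.3

(1). Write the frozen version of $Z_t$ as $\tilde Z_t(\tau)=\sum_a\Xi_a(\tau)\varepsilon_{t-a}$. The coefficients $\Xi_a$ and their $\gamma$-Hölder constants are $O(\rho^{(a-m)_+})$. Note that $\rho^{k-m}$ is smaller than every power of $1/T$.

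Apply Lemma 2.1.2 to each block of $Z_t$, for $t>n$. In each block, freeze the coefficients at $\tau_t$ and replace $x_{t-i-1}$ by $x_{t-k}$. On $\mathcal E_T$ this gives
$$
Z_t=\tilde Z_t(\tau_t)+\mu_t+r_t,\qquad\|r_t\|_\delta\le\ell_TT^{-\gamma},
$$
where
$$
\mu_t=[M_t^\top,\dots,M_{t-m}^\top]^\top x_{t-k}1\{|x_{t-k}|\le\sqrt T\log T\}.
$$
The vector $\mu_t$ is $\mathcal F_{t-k}$-measurable and satisfies $|\mu_t|\le\ell_TT^{1/2-\gamma}$ everywhere.

Now expand $Z_tZ_t^\top$. The terms containing $r_t$ are negligible, since $\gamma>1/2$ and $\delta>4$. Also $|\mu_t\mu_t^\top|\le CmT^{1-2\gamma}X_T^2$. Two kinds of terms remain.

First, up to a negligible error,
$$
\tilde Z_t(\tau)\tilde Z_t(\tau)^\top-\Sigma(\vartheta(\tau))=\sum_{a<k}d_{t-a,a}(\tau),
$$
where $d_{t,a}(\tau)$ is the $a$th summand in the definition of $d_t(\tau):=d_t(\tilde Z(\tau),\tilde Z(\tau))$. Replacing $\tau_t$ by $\tau_{t-a}$ costs $\ell_TT^{-\gamma}$ in $L^2$. Replacing $t-a$ by $t$ in the block average changes at most $2k^2$ summands, and so costs $\ell_T/n$. Both errors are negligible, because $\gamma,\kappa>1/2$. The block average is therefore $n^{-1}\sum_{t\in I_j}d_t(\tau_t)$, up to a negligible error.

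Second, the same truncation and shift turn the block average of $\mu_t\tilde Z_t^\top+\tilde Z_t\mu_t^\top$ into that of
$$
d_t^\mu=\sum_{a<k}\big\{\mu_{t+a}\varepsilon_t^\top\Xi_a(\tau_{t+a})^\top+\Xi_a(\tau_{t+a})\varepsilon_t\mu_{t+a}^\top\big\}.
$$
This is a martingale difference, because $\mu_{t+a}$ is $\mathcal F_{t-1}$-measurable for $a<k$. It satisfies $|d_t^\mu|\le\ell_TT^{1/2-\gamma}|\varepsilon_t|$.

Take $D_t=d_t(\tau_t)+d_t^\mu$. The stated moment bounds follow from these formulas and Assumption 1.3.

(2). All orders in this part refer to the $L^2$ norm conditional on $\mathcal F_{t-k-1}$. Dropping $d_t^\mu$ from $\xi_t$ costs $\ell_TT^{1/2-\gamma}$. Replacing $\bar\tau_j$ by $\tau_t$ in $\mathcal L$ costs $\ell_T(n/T)^\gamma$. Both tend to zero.

It remains to evaluate the linear term of (A.13) at $E=d_t(\tau_t)$, with all quantities frozen at $\tau_t$. Write $\tilde w_{-1}$ for the process $t\mapsto\tilde w_{t-1}$. The processes $\tilde u$, $\tilde w_{-1}$, $\bar e$ and $\beta^\top g$ have bounded $|\cdot|_1$ norms, while
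$$
|\bar e|_2\le Cm^{-1/2},\qquad|Pg|_2\le C\sqrt m .
$$
By bilinearity, (A.10) and (A.1), the two components of $\psi(d_t(\tau_t);\eta)$ are
$$
d_t(\tilde u+\alpha\bar e,\ \tilde w_{-1}-\iota\bar e)=d_t(\tilde u,\tilde w_{-1})+O(m^{-1/2}),\qquad d_t(\beta^\top g,Pg)=O(\sqrt m).
$$
The leading block of $d_t(\tau_t)$ is $O(1)$. This proves the moment bound for the map of Lemma A.2.3. It also shows that the two components of the $\partial b$ term in (A.13) are $O(1/m)$ and $O(1)$.

By (A.11), the linear term of (A.13) is therefore
$$
\dot B=O(m^{-1/2}),\qquad\dot\theta=d_t(\tilde u,\tilde w_{-1})\Sigma_w^{-1}+O(m^{-1/2}).
$$
Moreover, $\partial_\eta\Phi[\dot\theta,\dot B]=\dot\theta\operatorname{diag}(\beta,I)^\top+O(|\dot B|)$. This proves the conditional moment bound for $\xi_t$. Finally, $d_t(\tilde u,\tilde w_{-1})$ differs from $\tilde u_t\tilde w_{t-1}^\top$ by $O(\rho^k)$ in unconditional $L^2$ norm, which gives the last assertion. ∎

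### Proof of Lemma A.4

Along each residue class modulo $l$, the variables $Y_i-E(Y_i\mid\mathcal G_{i-l})$ are martingale differences with $L^e$ norm at most $2b$. Since $e\le2$, the Burkholder and Doob inequalities bound the $L^e$ norm of the maximal partial sum in each class by $CbM^{1/e}$. A sum over an interval is a difference of two partial sums. Adding the $l$ classes proves the lemma. ∎
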